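# Gas-Lift Allocation under Precedence Constraints: Mixed K-Cover Facets and Closed-Form Lifting

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sharing a limited supply of lift-gas among wells with activation precedences leads to a piecewise linear knapsack problem. Camponogara and de Conto showed that a strict K-cover with no common ancestors yields a facet of the polytope restricted to the cover. This paper determines exactly which K-covers do so, and embeds that facet in a family, possibly of exponential size, that involves the continuous variables. For reduced, unsaturated K-covers on any acyclic graph, the family consists of all nontrivial facets through a natural set of allocations. For reduced minimal covers, it completes the description of the restricted polytope truncated at the cover's rates. If, in addition, the heads lie above their first segment, the cover is a forest or has no common ancestors, and no arc joins two wells outside it, closed-form lifting yields facets of the whole polytope. Exact lifting is NP-hard for strict K-covers with K+1 heads.**

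## I. INTRODUCTION

Gas-lifted wells compete for the output of a compressing station, and some may operate only while others are running. Once the performance curves are piecewise-linearized, the choice of active wells and injection rates becomes a mixed-integer linear program. Camponogara and de Conto [1] studied its polytope, and continued with a computational analysis in [2]. Their main theorem [1, Proposition 5] extends a result of Boyd [3]: the inequality of a *strict* K-cover is a facet of the polytope restricted to the cover if and only if the cover has no common ancestors, in the sense recalled below.

Most later work concerns the binary precedence-constrained knapsack. Park and Park [4] and van de Leensel, van Hoesel and van de Klundert [5] lift the ancestors of a cover. The latter also obtain facets from K-covers, and show that the remaining coefficients are NP-hard to compute in general but polynomial on trees. Clique facets appear in [6] and separation in [7]. None of these inequalities involves the injection rates. Continuous variables do appear in flow covers [8], [9], in covers for piecewise linear knapsacks without precedences [10], and in the flow set with partial order of Atamtürk and Zhang [11]. That set has neither positive minimum rates nor several segments per well.

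This paper replaces the unit steps of the K-cover inequality by ramps. The ramp comes from flow covers [8], the lifting of ancestors from [4], [5], [11], and the shape of our lifting functions from [9]. To our knowledge, the following results are new. All use the full-dimensionality hypothesis of [1].

- For a reduced, unsaturated K-cover, Proposition 3 lists *all* nontrivial facets through the core of the cover. Strictness is not needed, and common ancestors are allowed. The facet of [1] is one of $2^h$ such facets when $h$ heads lie above their first segment.
- Proposition 4 gives an exact facet criterion for every K-cover, and a dominating facet for every unsaturated one.
- For reduced minimal covers, Proposition 5 describes the truncated restricted polytope completely.
- Proposition 6 lifts reduced minimal covers in closed form to facets of the unrestricted polytope, under the three further conditions in the abstract. Proposition 7 shows that minimality cannot be dropped from such a result unless P = NP.

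The next two sections fix the problem and its formulation. The cutting planes are then developed and illustrated.

## II. PROBLEM DEFINITION

The allocation problem is

$$
\begin{aligned}
\text{Max}\quad &\textstyle\sum_{n=1}^N p_n(q_n)\\
\text{S.to:}\quad &\textstyle\sum_{n=1}^N q_n\le Q &&(1.1)\\
&y_n\le y_m,\quad (m,n)\in E[G] &&(1.2)\\
&l_ny_n\le q_n\le u_ny_n,\quad y_n\in\{0,1\} &&(1.3)
\end{aligned}
$$

where:

- $Q$ is the available gas rate;
- $q_n$ is the rate injected into well $n$, and $y_n$ indicates whether the well is active;
- $p_n$ is the profit of well $n$, piecewise linear on $[l_n,u_n]$ with $p_n(0)=0$;
- $G$ is an acyclic directed graph on the wells.

We write $m\prec n$ if $G$ has a path from $m$ to $n\ne m$. Then $m$ is an *ancestor* of $n$, and $n$ is a *successor* of $m$. The set of ancestors of $n$ is $A_n$.

## III. PIECEWISE LINEAR FORMULATION

Well $n$ has breakpoints $0<l_n=q^{n,1}<\dots<q^{n,\kappa(n)}=u_n$, and we put $q^{n,0}=0$. Let $\Omega=\{(n,k):2\le k\le\kappa(n)\}$. The pair $e=(n,k)$, or *level* $k$ of well $n$, stands for the segment $I_e=[q^{n,k-1},q^{n,k}]$.

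*Assumption 1:* For each $n$, $\kappa(n)\ge2$ and $u_n+\sum_{m\in A_n}l_m\le Q$.

The inequality is the hypothesis of [1, Proposition 3]. A binary variable $x_e$ selects a segment, and $t_e$ gives the position within it:

$$
y_n=\sum_k x_{n,k}\le1,\qquad 0\le t_e\le x_e, \tag{2}
$$

$$
q_n=\sum_k\big(q^{n,k-1}x_{n,k}+(q^{n,k}-q^{n,k-1})t_{n,k}\big).
$$

This is the compact formulation of [1] after the invertible substitution $t_{n,k}=\sum_{j\ge k}\lambda_{n,j}-\sum_{j>k}x_{n,j}$, so the two formulations have the same facets.

An *allocation* is a point $(x,t)$ with $x$ binary that satisfies (1.2) and (2). It *uses* $e$ if $x_e=1$, and it is *feasible* if (1.1) holds. An inequality is *trivial* if all allocations, feasible or not, satisfy it.

A linear form in $(x_e,t_e)$ corresponds to an affine function $\psi_e$ on $I_e$. The form equals $\psi_e(q_n)$ when $e$ is used and zero otherwise. We denote both by $\psi_e$.

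Call $D\subseteq\Omega$ *admissible* if $(n,k)\in D$ implies $(m,2)\in D$ for all $m\in A_n\cup\{n\}$. Let $\mathscr P_D\subseteq\mathbb R^{2|D|}$ be the convex hull of the feasible allocations that use only pairs of $D$. The whole polytope is $\mathscr P_\Omega$.

For admissible $D$, $\mathscr P_D$ is full dimensional. Indeed, it contains the origin, and by Assumption 1 each segment can be traversed entirely with the ancestors at their minimum rates. Hence an affine function that vanishes on $\mathscr P_D$ has all $\psi_e=0$, by induction in topological order.

## IV. CUTTING PLANES

Let $V$ be a set of wells that contains the ancestors of its members. Its *heads*, forming the set $H$, are the wells with no successor in $V$. Choose a level $k_n$ for each head, put $k_n=2$ on $V-H$, and let $C=\{(n,k_n):n\in V\}$. We use the following notation:

- $w_n=q^{n,k_n-1}$ and $d_n=w_n-q^{n,k_n-2}$;
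- $H^+=\{n\in H:k_n\ge3\}$;
- $\Gamma(C)=\{(n,k):n\in V,\ 2\le k\le k_n\}$ and $\mathscr P_C=\mathscr P_{\Gamma(C)}$;
- $L=\{(n,k)\in\Omega:n\in H,\ k<k_n\}$ is the set of *low* pairs;
- $X_n=\sum_{k\ge k_n}x_{n,k}$ and $X=\sum_{n\in H}X_n$;
- for $S\subseteq H$, $l(S)$ consists of $S$ and its ancestors;
- $z(S)$ is the allocation that puts each $n\in l(S)$ on level $k_n$ at rate $w_n$ and shuts off all other wells;
- $\gamma(S)=w(l(S))$ is the gas used by $z(S)$.

Here $w(\cdot)$, like any vector applied to a set, denotes the sum over that set.

### A. K-Covers

*Definition 1 ([1], [3]):* Let $2\le K\le|H|$. The set $C$ is a *K-cover* if
$$0<\gamma(S)-Q\le w_n\quad\text{whenever } n\in S\subseteq H,\ |S|=K.$$
It is *strict* if $\gamma(S)-Q<d_n$ for all such $n$ and $S$. It is *minimal* if $K=|H|$.

Assumption 1 rules out $K=1$. From now on $C$ is a K-cover, so $z(T)$ is feasible whenever $|T|\le K-1$. The inequality studied in [1] is

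$$\sum_{n\in H}x_{n,k_n}\le K-1. \tag{3}$$

The *common ancestors* of the cover and the *width* of a head $n$ are
$$B=\bigcap_{T\subseteq H,\ |T|=K-1}l(T),\qquad \Delta_n=\min_{S\ni n,\ |S|=K}\gamma(S)-Q .$$
The set $B$ contains no head and contains the ancestors of its members. A well lies in $B$ exactly when at most $K-2$ heads fail to succeed it. Since any two heads lie in a common $K$-subset of $H$,

$$0<\Delta_n\le w_m\qquad\text{for all } m,n\in H. \tag{4}$$

*Definition 2:* The cover is *reduced* if $\Delta_n\le d_n$ for all $n\in H^+$. In that case let $H^==\{n\in H^+:\Delta_n=d_n\}$. The cover is *unsaturated* if each head belongs to some $T\subseteq H$ with $|T|=K-1$ and $\gamma(T)<Q$.

A strict cover is reduced and unsaturated, with $H^==\emptyset$. Saturation can occur only when $Q$ is exactly a sum of breakpoints.

### B. Coefficients of the Common Ancestors

Call $U\subseteq B$ *closed* if it contains every well of $B$ that succeeds one of its members. Let $H(U)$ be the set of heads that succeed a well of $U$, and put
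$$g(U)=K-1-|H-H(U)|,$$
$$\Lambda=\{\alpha\in\mathbb R^B:\alpha(U)\le g(U)\text{ for all nonempty closed }U\}.$$
If $B=\emptyset$, then $\Lambda$ is a single point. The function $g$ is nondecreasing and submodular, and $g(U)\ge1$ for $U\neq\emptyset$. A nonempty closed set is *tight* if $\alpha(U)=g(U)$.

List $B$ as $v_1,\dots,v_b$ with successors before ancestors, and define recursively

$$\alpha_{v_i}=\min\{g(U)-\alpha(U-\{v_i\}):U\text{ closed},\ v_i\in U\subseteq\{v_1,\dots,v_i\}\}. \tag{5}$$

This is sequential lifting of ancestors as in [5], [11]. Each step is a minimum-weight closure problem on $\{v_1,\dots,v_i\}\cup H$, and hence a minimum cut computation [12]. The next fact is the standard greedy theorem for submodular constraints on intersecting families [13]. We include the argument for completeness.

*Proposition 1:* The vertices of $\Lambda$ are the vectors given by (5). They are nonnegative and integral, and each prefix of the list is a disjoint union of tight sets. If $u\ge0$ is nonincreasing along the list, then (5) maximizes $u\cdot\alpha$ over $\Lambda$.

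*Proof:* Considering the last element of each closed set shows that $\alpha\in\Lambda$. The minimizers in (5) form a triangular system of tight constraints, so $\alpha$ is an integral vertex. The set $U-\{v_i\}$ in (5) is empty or closed, so $\alpha_{v_i}\ge0$ by monotonicity of $g$.

By submodularity, two intersecting tight sets have a tight union. The maximal tight subsets of a prefix therefore partition it. Thus $\alpha$ maximizes every prefix sum over $\Lambda$, and hence maximizes $u\cdot\alpha$.

Finally, any vertex uniquely maximizes some sum $u$ of incidence vectors of closed sets. Sorting such a $u$, with successors first in ties, gives a list that produces this vertex. ■

### C. Mixed K-Cover Facets

The *ramp* of head $n$ is
$$\varphi_n(q)=\min\{1,\max\{0,\,1-(w_n-q)/\Delta_n\}\}.$$
By (4), $\varphi_n(0)=0$.

*Proposition 2:* For every $\alpha\in\Lambda$, each feasible allocation satisfies
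$$\sum_{n\in H}\varphi_n(q_n)+\sum_{v\in B}\alpha_v(1-y_v)\le K-1 .$$

*Proof:* The inactive wells of $B$ form a closed set $U$. If $U\ne\emptyset$, the heads in $H(U)$ are shut off. The left side is then at most $|H-H(U)|+g(U)=K-1$.

Suppose $U=\emptyset$ and let $R=\{n\in H:\varphi_n(q_n)>0\}$. We may assume $|R|\ge K$. Take $n\in R$ of largest width, and a $K$-set $S$ with $n\in S\subseteq R$. No head of $R-S$ lies in $l(S)$, so (4) gives
$$\gamma(R)\ge\gamma(S)+w(R-S)\ge Q+(|R|-K+1)\Delta_n .$$
On the other hand,
$$Q\ge\gamma(R)-\sum_{m\in R}\Delta_m(1-\varphi_m(q_m))\ge\gamma(R)-\Delta_n\sum_{m\in R}(1-\varphi_m(q_m)).$$
Hence $\sum_{m\in R}(1-\varphi_m(q_m))\ge|R|-K+1$, which is the claim. ■

For $n\in H^+$, the affine function $1-(w_n-q)/\Delta_n$ on level $k_n-1$ is the linear form
$$\rho_n=x_{n,k_n-1}-\frac{d_n}{\Delta_n}\,(x_{n,k_n-1}-t_{n,k_n-1}).$$
By Proposition 2, for all $J\subseteq H^+$ and $\alpha\in\Lambda$ the *mixed K-cover inequality*

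$$X+\sum_{n\in J}\rho_n+\sum_{v\in B}\alpha_v(1-y_v)\le K-1 \tag{6}$$

is valid for $\mathscr P_\Omega$. It is nontrivial, because $z(H)$ violates it.

*Definition 3:* The *core* of $C$ in $\mathscr P_D$ is the set of feasible allocations of $\mathscr P_D$ that have exactly $K-1$ active heads and use no low pair.

We can now state the main result.

*Proposition 3:* Let $C$ be a reduced K-cover and let $D\supseteq\Gamma(C)$ be admissible. Suppose that

> (∗) each pair of $D-L$ is used by a core allocation with $\sum_nq_n<Q$.

Then the nontrivial facets of $\mathscr P_D$ that contain the core are exactly the inequalities (6) in which $H^=\subseteq J\subseteq H^+$ and $\alpha$ is a vertex of $\Lambda$. Distinct choices give distinct facets. For $D=\Gamma(C)$, condition (∗) holds whenever $C$ is unsaturated.

*Proof:* For the last statement, an allocation $z(T)$ with $n\in T$, $|T|=K-1$ and $\gamma(T)<Q$ serves for head $n$ and all its ancestors. The rest of the proof has three steps.

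(I) *The affine functions that vanish on the core are those of the form*

$$\mu\,(X-K+1)+\sum_{v\in B}\alpha_v(1-y_v)+\sum_{e\in L}\psi_e. \tag{7}$$

Such functions vanish on the core, since every core allocation activates $B$. Conversely, let $\sum_{e\in D}\psi_e-\pi_0$ vanish on the core.

For $e\in D-L$, the allocation given by (∗) can be perturbed within $I_e$, so $\psi_e$ is constant. In that allocation, the well $m$ of $e$ can also be moved down to the left end of level $k_m$, or of level 2 if $m\notin V$, without leaving the core. Thus the constant depends only on $m$. Call it $\pi_m$.

If $m\notin V$, take a core allocation in which $m$ is active. Shut off the successors of $m$, none of which lies in $V$, and then shut off $m$. Both results are in the core, so $\pi_m=0$.

If $v\in V-H-B$, choose $T\subseteq H$ with $|T|=K-1$ and $v\notin l(T)$, and choose a head $n\succ v$. Then $n\notin T$. By Definition 1, the wells of $l(T\cup\{n\})-\{n\}$ fit within $Q$ at the rates $w$. Therefore $l(T)\cup A_v$ and $l(T)\cup A_v\cup\{v\}$ both give core allocations, and $\pi_v=0$.

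The allocations $z(T)$ now give $\pi(T)+\pi(B)=\pi_0$ for all $(K-1)$-subsets $T$ of $H$. Since $1\le K-1<|H|$, all heads have the same coefficient $\mu$. Setting $\alpha_v=-\pi_v$ yields (7).

(II) *The function (7) is nonpositive on $\mathscr P_D$ if and only if:*

- (a) $\mu\ge0$;
- (b) $\alpha(U)\le\mu g(U)$ for all nonempty closed $U$;
- (c) $\psi_e(q)\le0$ for all $e=(n,k)\in L$ and $q\in I_e$ with $q\le w_n-\Delta_n$;
- (d) $\psi_{n,k_n-1}(w_n)\le\mu$ for all $n\in H^+$.

(*Necessity*) Each condition is forced by a feasible allocation.

For (a), shut off one head in some $z(T)$ with $|T|=K-1$.

For (b), activate $l(H-H(U))\cup(B-U)$ at the rates $w$. This set contains the ancestors of its members and misses exactly $U$ within $B$. It lies in $l(T)$ for any $(K-1)$-set $T\supseteq H-H(U)$, so the allocation is feasible.

For (c), take $S$ attaining $\Delta_n$ and, in $z(S)$, move $n$ to rate $q$ on level $k$.

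For (d), take $T\ni n$ with $|T|=K-1$ and, in $z(T)$, move $n$ to the right end of level $k_n-1$.

(*Sufficiency*) As $C$ is reduced, the point $w_n-\Delta_n$ lies in the segment of level $k_n-1$. So (c) and (d) give $\psi_e\le\mu\varphi_n$ on every low segment of $n$. If $\mu>0$, apply Proposition 2 to $\alpha/\mu$. If $\mu=0$, the function (7) is nonpositive on all allocations, so the inequality is valid and trivial.

(III) *Extreme rays.* Since $\mathscr P_D$ is a full-dimensional polytope, its facets are the extreme rays of its cone of valid inequalities. The inequalities tight on the core form a face of that cone, described by (a)–(d). The nontrivial facets through the core thus correspond to the nontrivial extreme rays with $\mu>0$, and these arise from the vertices of the section $\mu=1$.

That section is the Cartesian product of $\Lambda$ and one polyhedron in the plane for each low pair. For a level $k<k_n-1$, the constraints say that $\psi_e\le0$ at both ends of the segment, and the only vertex is $\psi_e=0$. For level $k_n-1$ the constraints are
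$$\psi_e(w_n-d_n)\le0,\qquad\psi_e(w_n-\Delta_n)\le0,\qquad\psi_e(w_n)\le1 .$$
If $\Delta_n=d_n$, the only vertex is $\rho_n$. If $\Delta_n<d_n$, the vertices are $0$ and $\rho_n$, since making the first and third constraints tight violates the second.

The vertices of the product are therefore the stated inequalities (6), all of which are nontrivial. ■

Once the cover and its widths are given, these facets can be separated exactly in polynomial time. At a point satisfying (1.2) and (2), take $J=\{n\in H^+:\rho_n\ge0\}$ and apply Proposition 1 with $u_v=1-y_v$. The widths can be found by enumeration when $K$ or $|H|-K$ is bounded. We make no claim that they are easy to compute in general.

*Proposition 4:* Let $C$ be any K-cover.

i) Inequality (3) is a facet of $\mathscr P_C$ if and only if $B=\emptyset$, $C$ is unsaturated, and $\Delta_n<d_n$ for all $n\in H^+$.

ii) If $C$ is unsaturated, lowering the levels of some heads gives a reduced K-cover $C'$ for which (∗) holds with $D=\Gamma(C)$. Its inequalities (6), with $J=H^=$ and $\alpha$ a vertex of $\Lambda$, are facets of $\mathscr P_C$ that dominate (3).

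*Proof:* (i) Sufficiency is Proposition 3 with $J=\emptyset$. For necessity, we show that if a condition fails, the face of (3) satisfies a second, independent equation.

- If $v\in B$, then $y_v=1$ on the face.
- If $\gamma(T)=Q$ for all $(K-1)$-sets $T$ containing head $n$, then $t_{n,k_n}=0$ on the face.
- Suppose $n\in H^+$ and $\Delta_n\ge d_n$. An allocation of the face that uses $(n,k_n-1)$ consumes at least $Q+\Delta_n-d_n+d_nt_{n,k_n-1}$. So $t_{n,k_n-1}=0$ on the face.

(ii) While some $n\in H^+$ has $\Delta_n>d_n$, decrease $k_n$ by one. This subtracts $d_n$ from $w_n$ and from $\gamma(S)$ for every $S\ni n$, so Definition 1 continues to hold. The process ends with a reduced cover $C'$, whose levels we denote by $k_n'$.

For a head $n$, take an allocation $z(T)$ of the original cover with $n\in T$, $|T|=K-1$ and $\gamma(T)<Q$. Moving $n$ to the left end of any level between $k'_n$ and $k_n$ gives a core allocation of $C'$ with unused gas. Hence (∗) holds and Proposition 3 applies.

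Domination follows because $\alpha\ge0$, and $\rho_n=t_{n,k'_n-1}\ge0$ for $n\in H^=$. ■

### D. Illustrative Examples of Mixed K-Covers

The 2-cover of [1, Section IV-B] has heads $4,5,6$, with $k_n=3$, $d_n=1$, $\Delta_n=1/2$ and $B=\emptyset$. Proposition 3 gives the eight facets
$$x_{4,3}+x_{5,3}+x_{6,3}+\sum_{n\in J}(2t_{n,2}-x_{n,2})\le1,\qquad J\subseteq\{4,5,6\}.$$
The one found in [1] has $J=\emptyset$.

To see that strictness is not necessary, take three unrelated wells with breakpoints $(2,3,4)$, $(2,3,4)$ and $(2,4,5)$. Let $Q=5.5$, $K=2$ and all $k_n=3$. The cover is not strict, since $\gamma(\{1,3\})-Q=1.5>d_1$. Its widths are $0.5$, $0.5$ and $1.5$, so (3) is nevertheless a facet.

The continuous terms can close an arbitrarily large gap. Let a root well $0$ with breakpoints $(M,M+1)$ and zero profit precede $h\ge3$ wells. Each of these has breakpoints $(1/h,1,3/2)$ and profit $\min\{2q-1,1\}$. Put $Q=M+3/2$. Level 3 on the $h$ wells gives a strict 2-cover with $B=\{0\}$. With $J=H$ and $\alpha_0=1$, inequality (6) reads
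$$\text{profit}+(1-y_0)\le1.$$
It therefore bounds the relaxation by the true optimum, which is 1.

Now let $\eta=Q/(M+h)$. Set $x_{0,2}=\eta$ and $x_{n,2}=t_{n,2}=\eta$ for every head, with all other variables zero. This point satisfies the linear relaxation. Its $x$-part is $\eta$ times that of a feasible allocation, so it also satisfies *every* valid inequality in $x$ alone. Its profit $\eta h$ tends to $h=N-1$ as $M$ grows.

### E. Convex Hull for Minimal Covers

In this subsection and the next, up to Proposition 7, $C$ is minimal. All widths then equal $\Delta=w(V)-Q$. The set $B$ consists of the wells that precede at least two heads, and $g(U)=|H(U)|-1$.

For $r\in\{3,4\}$, let $G_r$ be obtained from $G[V]$ by attaching a new successor $n^*$ to each head $n$ with $k_n\ge r$. For the other heads put $n^*=n$. The nodes $n^*$ are the *tips* of $G_r$. An *upper set* is a set of nodes that contains the successors of its members. Every nonempty upper set contains a tip.

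*Proposition 5:* Let $C$ be a reduced minimal cover. The polytope
$$\mathscr P_C^0=\{(x,t)\in\mathscr P_C:t_e=0\text{ for all }e\in C\}$$
is described by these equations, by (1.2) and (2), and by the inequalities (6) with $H^=\subseteq J\subseteq H^+$ and $\alpha$ a vertex of $\Lambda$.

*Proof:* Let $(x,t)$ satisfy the system. We construct a random feasible allocation with mean $(x,t)$.

Put $\rho_n^+=\max\{\rho_n,0\}$ for $n\in H^+$, and $\rho_n^+=0$ for the other heads. On $G_3$ define $u_v=1-y_v$ for $v\in V$, and $u_{n^*}=1-X_n-\rho_n^+$. These values lie in $[0,1]$ and do not decrease along arcs. Let $\alpha$ be given by (5) for a list of $B$ sorted by nonincreasing $u$. Inequality (6) with $J=\{n\in H^+:\rho_n\ge0\}$ says that

$$\sum_{n\in H}u_{n^*}-\sum_{v\in B}\alpha_vu_v\ge1. \tag{8}$$

(I) *A random upper set.* The sets $U_\tau=\{v:u_v>\tau\}$, for $0\le\tau<1$, are upper sets. They express $u$ as a nonnegative combination of incidence vectors of nonempty upper sets, with total weight at most 1.

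By Proposition 1, $U_\tau\cap B$ is a disjoint union of tight sets $W_i$. Group the tips of $U_\tau$ into classes by merging, for each $i$, the tips of the heads in $H(W_i)$. The $i$th merge lowers the number of classes by at most $|H(W_i)|-1=\alpha(W_i)$. So the number of classes is at least
$$|\{n:n^*\in U_\tau\}|-\alpha(U_\tau\cap B).$$
The tips reachable from any one node of $U_\tau$ lie in a single class. Assigning each node to that class partitions $U_\tau$ into nonempty upper sets, one per class.

Integrating over $\tau$ and using (8), we obtain a second expression for $u$, with total weight at least 1. A suitable mixture of the two expressions has total weight exactly 1. Hence there is a random nonempty upper set $U$ with $\Pr(v\in U)=u_v$ for all nodes $v$.

(II) *A random allocation.* Shut off the wells in $U$. Put every other well $n\notin H^+$ on level 2 at rate $w_n$. For $n\in H^+$, split two events into parts with the following probabilities.

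- The event $n^*\notin U$ has probability $X_n+\rho_n^+$. Give $n$ the rate $w_n$, on level $k_n$ with probability $X_n$ and on level $k_n-1$ with probability $\rho_n^+$.
- The event $n\notin U$, $n^*\in U$ has probability $y_n-X_n-\rho_n^+$. Use each level $k<k_n-1$ with probability $x_{n,k}$, at position $t_{n,k}/x_{n,k}$. Use level $k_n-1$ with probability $x_{n,k_n-1}-\rho_n^+$, at rate $w_n-\delta_n$, where
$$\delta_n=d_n\,\frac{x_{n,k_n-1}-t_{n,k_n-1}}{x_{n,k_n-1}-\rho_n^+}.$$

Parts of probability zero are omitted. We have $\delta_n=\Delta$ if $\rho_n>0$, and $\Delta\le\delta_n\le d_n$ otherwise.

The mean of this allocation is $(x,t)$. No well $n$ receives more than $w_n$. Since $U$ contains a tip, some head $n$ receives at most $w_n-\Delta$. The total is therefore at most $Q$. ■

Lowering the variables $t_e$, $e\in C$, preserves feasibility, so $\mathscr P^0_C$ is also a projection of $\mathscr P_C$. Consequently, *every* nontrivial facet of $\mathscr P_C$ that does not involve those variables is a mixed K-cover inequality.

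### F. Lifting to the Whole Polytope

Let $C$ be a reduced minimal cover with $H^+=H$. It is unsaturated, because $\Delta\le d_n<w_n$ for every head. Fix a vertex $\alpha$ of $\Lambda$. The facet (6) with $J=H$ can be written as $\ell\ge1$, where the *loss* is
$$\ell=\sum_{n\in H}(1-X_n-\rho_n)-\sum_{v\in B}\alpha_v(1-y_v).$$

We work in $G_4$, where connectivity ignores the directions of arcs. We use the following notation:

- $\omega(n)=l_n$ and $\omega(n^*)=w_n-l_n$ for heads with $k_n\ge4$, and $\omega(v)=w_v$ for the other wells of $V$. Every tip has weight at least $\Delta$.
- $w_m=0$ for $m\notin V$.
- For any well $m$, $F_m$ consists of $(A_m\cup\{m\})\cap V$, together with $m^*$ if $m$ is a head.
- $E_m(j)$ is the sum of $\omega(W)-\Delta$ over the $j$ heaviest components $W$ of $G_4-F_m$, or over all of them if there are fewer than $j$.
- For $s\ge0$, the *lifting function* of well $m$ is

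$$f_m(s)=\max\{a\ge0:\Delta a+E_m(\lceil a\rceil)\le s\}. \tag{9}$$

The function $f_m$ is continuous and piecewise linear, with slopes $0$ and $1/\Delta$. It is obtained by sorting the component weights. Consider the condition

> (∗∗) every nonempty connected upper set $W$ of $G_4$ contains exactly $1+\alpha(W\cap B)$ tips.

It holds if $B=\emptyset$, since each component of $G_4$ then has a single tip.

It also holds if $G[V]$ has no undirected cycle and $\alpha_v$ is the out-degree of $v$ in $G[V]$ minus one. In that case, non-tips outside $B$ have out-degree one, and (∗∗) follows by counting the $|W|-1$ arcs of $W$. This $\alpha$ lies in $\Lambda$, as one sees by applying (∗∗) to the components of the upper set generated by a closed set. It is a vertex because the closed sets generated by single wells are tight and form a triangular system.

*Proposition 6:* Let $C$ be a reduced minimal cover with $H^+=H$, and consider the inequality

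$$\ell\ \ge\ 1+\sum_{e\notin\Gamma(C)}\psi_e. \tag{10}$$

i) For any $G$, (10) is valid for $\mathscr P_\Omega$ provided that $\psi_e(q)\le f_m(q-w_m)$ on $I_e$ for each $e=(m,k)\notin\Gamma(C)$.

ii) Suppose that (∗∗) holds, and let $D$ consist of all pairs of the wells $m$ with $A_m\subseteq V$. Then (10) is a facet of $\mathscr P_D$ if and only if, for each $e=(m,k)\in D-\Gamma(C)$, $\psi_e$ is one of the linear pieces of the lower convex envelope of $f_m(q-w_m)$ on $I_e$. These pieces may be chosen independently.

If no arc joins two wells outside $V$, then $D=\Omega$, and (ii) gives facets of the whole polytope.

*Proof:* (i) Take a feasible allocation. Let $R$ be the set of wells that use a pair outside $\Gamma(C)$. For $m\in R$ put $s_m=q_m-w_m$ and $a_m=f_m(s_m)$, and let $a=\sum_{m\in R}a_m$. We show that $\ell\ge1+a$.

Let $U$ consist of the inactive wells of $V$, together with the tips of those heads $n$ that are inactive or on a level below $k_n-1$. It is an upper set of $G_4$, and it is disjoint from $F_m$ for every $m\in R$. Let $W_1,\dots,W_j$ be its components. Let $\delta$ be the sum of $w_n-q_n$ over the heads on level $k_n-1$.

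Since $\alpha\in\Lambda$, each $W_i$ contains at least $1+\alpha(W_i\cap B)$ tips. Hence

$$\ell\ge j+\delta/\Delta. \tag{11}$$

The allocation consumes at least $w(V)-\omega(U)-\delta+\sum_{m\in R}s_m$, so

$$\sum_{i=1}^j(\omega(W_i)-\Delta)+j\Delta+\delta\ \ge\ \Delta+\sum_{m\in R}s_m. \tag{12}$$

If $j\ge a+1$, then (11) suffices. Otherwise $j\le\lceil a\rceil\le\sum_{m\in R}\lceil a_m\rceil$. We can then distribute the sets $W_i$ among the wells of $R$ so that $m$ receives at most $\lceil a_m\rceil$ of them.

Each set given to $m$ lies within a component of $G_4-F_m$. The sets lying within one component $W$ contribute at most $\omega(W)-\Delta$ to the first sum of (12). So the sets given to $m$ contribute at most
$$E_m(\lceil a_m\rceil)\le s_m-\Delta a_m.$$
Now (12) gives $j\Delta+\delta\ge\Delta(1+a)$, and (11) yields $\ell\ge1+a$.

(ii) Fix $e=(m,k)\in D-\Gamma(C)$ and $q\in I_e$. Put $s=q-w_m$, $a=f_m(s)$ and $j=\lfloor a\rfloor+1$. We construct a feasible allocation with $\ell\le1+a$ that gives $m$ the rate $q$ on level $k$ and otherwise uses only pairs of $\Gamma(C)$. By the maximality of $a$ in (9),

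$$s\le\Delta a+E_m(j). \tag{13}$$

Start from $z(H)$ and place $m$ as required. The loss is zero, and the gas used exceeds $Q$ by $s+\Delta$.

To *remove* a component $W$ of $G_4-F_m$, shut off its wells. If $W$ contains $n^*$ but not $n$, put $n$ on level 2 at rate $l_n$. This frees $\omega(W)$ units of gas and, by (∗∗), adds 1 to the loss. Let $p$ be the number of components.

If $j<p$, remove the $j$ heaviest components. A remaining component contains the tip of an active head $n\ne m$. Move $n$ to level $k_n-1$, at rate $w_n-\Delta(a+1-j)$. This is possible because $0\le a+1-j<1$ and $\Delta\le d_n$. The gas freed is $E_m(j)+\Delta(a+1)$, which is enough by (13). The loss is $a+1$.

If $j\ge p$, remove all the components. By (13), the remaining excess is at most $\Delta(a+1-p)$. Only $m$ and its ancestors are still active. The ancestors are at their minimum rates, except for heads with $k_n=3$. By Assumption 1, lowering those heads within level 2 can absorb any remaining excess, at a loss of $1/\Delta$ per unit. The total loss is at most $a+1$.

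Together with (i), this shows that (10) is valid for $\mathscr P_D$ exactly when each $\psi_e$ is a minorant of $f_m(q-w_m)$ on $I_e$.

Suppose each $\psi_e$ touches that function at two points. The allocations just constructed are then tight at those points. For every new pair they add two affinely independent points to the facet $\ell=1$ of $\mathscr P_C$, so (10) is a facet of $\mathscr P_D$.

Suppose instead that some $\psi_e$ touches at fewer than two points. Since $f_m$ is piecewise linear, $\psi_e$ is the average of two distinct affine minorants, so (10) is not a facet. Finally, the affine minorants that touch at two or more points are precisely the pieces of the lower convex envelope. ■

Allowing one more head makes exact lifting hard, even under the hypotheses of [1]. Related hardness results for binary covers appear in [5].

*Proposition 7:* Consider strict K-covers with $B=\emptyset$ and $|H|=K+1$ for which $\Omega-\Gamma(C)$ is a single pair, belonging to an isolated well. For any prescribed $J$, it is NP-hard to compute a facet of $\mathscr P_\Omega$ that restricts to (6) on $\mathscr P_C$.

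*Proof:* Independent set is NP-complete on cubic graphs [14, GT20]. By complementation, so is deciding whether a regular graph has a clique of size $j$. Let the graph have degree $r$, $h$ vertices and $M$ edges. We may assume $2\le j\le\min\{r+1,h-2\}$.

Make each vertex a head with breakpoints $(1,2,3)$ and $k_n=3$. Make each edge a well with breakpoints $(1,2)$ that precedes its two ends. Put $K=h-1$ and $Q=M+2K-1/2$. Every $K$-set of vertices meets all edges, so the cover is strict and all widths equal $1/2$. Each edge fails to precede $K-1$ heads, so $B=\emptyset$.

Let $c=(r+2)j-\binom j2$. A $j$-set $S$ has $\gamma(S)=c$ if it is a clique, and $\gamma(S)\ge c+1$ otherwise. Note that $0<c\le M+2(h-2)=Q-3/2$. Add an isolated well with the single segment $I=[Q-c-1/4,\,Q-c]$. Assumption 1 holds. Let $\psi$ be the term of this well in a lifted facet.

If a $j$-clique $S$ exists, then $z(S)$ can be combined with any rate in $I$. Hence $\psi\le K-1-j$ on $I$.

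Suppose there is no $j$-clique. Take a feasible allocation in which the new well is active, and let $i$ be the number of heads with a positive ramp. If $i\ge j$, these heads form a set $R$ with $\gamma(R)\ge c+1+2(i-j)$, while at most $c+1/4$ units of gas remain. Thus
$$\sum_{n\in H}\varphi_n(q_n)\le i-2\big(3/4+2(i-j)\big)<j-1.$$
If $i<j$, the sum is at most $j-1$. In both cases the left side of (6) is at most $j-1$. A lifted facet contains an allocation in which the new well is active, so $\psi\ge K-j$ somewhere on $I$.

The values of $\psi$ at the ends of $I$ therefore decide the clique problem. ■

### G. Illustrative Example of Lifting

Let $Q=9$. Well 1 has breakpoints $(1,2)$ and precedes wells 2 and 3. Wells 2, 3 and 4 have breakpoints $(1,3,4,7)$. Taking $k_n=3$ on the three heads gives a reduced minimal cover with $\Delta=1$, $B=\{1\}$ and $\alpha_1=1$.

For $m=2$, the components of $G_4-F_m$ are $\{3\}$ and $\{4\}$, each of weight 3. On the segment $[4,7]$, the function $f_2(q-3)$ is zero up to $q=5$, rises to 1 at $q=6$, and then stays constant. Its convex envelope has the pieces $0$ and $(q-5)/2$. Well 3 is symmetric. For $m=4$ there is one component, of weight 7, and $f_4(q-3)=0$ on the segment.

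Proposition 6 thus gives four facets of the whole polytope, one for each $R\subseteq\{2,3\}$:
$$\sum_{n=2}^4(2t_{n,2}-x_{n,2}+x_{n,3}+x_{n,4})+(1-x_{1,2})+\frac12\sum_{n\in R}(3t_{n,4}-x_{n,4})\le2 .$$

## V. CONCLUSIONS AND FUTURE WORKS

The facet of [1] belongs to a larger family in which each head above its first segment may contribute a ramp. For reduced, unsaturated K-covers, this family is the complete list of nontrivial facets through the core, and it leads to an exact facet criterion for all K-covers. For reduced minimal covers it gives the convex hull of the truncated set. Under the hypotheses of Proposition 6, it also gives closed-form facets of the whole polytope.

Three questions are left open: an explicit description of the facets through the core of a saturated cover, exact lifting when arcs join wells outside the cover, and the choice of good covers within branch-and-cut.
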